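# GOH CONDITIONS FOR HIGHER ORDER TANGENTS IN THE MAYER PROBLEM WITH CONTROL CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Goh condition involves two first order tangents to the control set $U$. We determine when it extends to tangents of higher order, for the Mayer problem with smooth dynamics, closed $U$, a free endpoint and a bounded measurable optimal control $\bar u(\cdot)$. Restrict the dynamics and the Hamiltonian to a smooth family of points of $U$ through $\bar u(t)$. For almost every $t$ at which the derivatives of the Hamiltonian vanish up to order $\max\{2j,4j-6\}$, the costate is orthogonal to the Lie bracket of the first and the $j$-th derivatives of the dynamics. For each $j\ge2$ this order cannot be lowered. The case $j=2$ follows from a sharp strengthening of the generalized Legendre-Clebsch condition.

For Lipschitz extremals satisfying nondegeneracy assumptions, we prove converse results on the optimality of short arcs. The necessary conditions persist under endpoint constraints with surjective linearization, but may fail if the problem is only calm.

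**Key words.** Optimal control, singular extremal, Goh condition, higher order conditions.

**AMS Mathematics Subject Classification.** Primary 49K15. Secondary 93B27.

## 1. Introduction

We work with the Mayer problem

$$\min\{\varphi(x(1)) : x'(t)=f(t,x(t),u(t)),\ u(t)\in U \text{ a.e. in }[0,1],\ x(0)=x_0\},\tag{1.1}$$

where $U\subset\mathbb R^m$ is closed, $f:[0,1]\times\mathbb R^n\times\mathbb R^m\to\mathbb R^n$ is $C^\infty$ and $\varphi$ is $C^2$. Let $(\bar x(\cdot),\bar u(\cdot))$ be a local minimizer with $\bar u(\cdot)$ bounded and measurable. Put $\mathcal H(t,x,p,u)=\langle p,f(t,x,u)\rangle$ and let $p(\cdot)$ solve

$$-p'(t)=f_x[t]^*p(t)\tag{1.2}$$

with $p(1)=-\nabla\varphi(\bar x(1))$. The symbol $[t]$ indicates evaluation along $(\bar x,p,\bar u)$. Lie brackets are $[V,W]=W_xV-V_xW$, evaluated at $\bar x(t)$.

Frankowska and Tonon [12] proved two pointwise conditions for singular controls that may touch $\partial U$. Suppose that $U$ is a convex polytope and that, on some interval, $\mathcal H_{uu}[\cdot]=0$ and $\mathcal H_{xu}[\cdot]$, $f_u[\cdot]$ are Lipschitz. Then, for a.e. $t$ in this interval and all $a,b$ in the largest subspace $P_{\bar u(t)}$ tangent to $U$ at $\bar u(t)$, the Goh condition

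$$\langle p(t),[f_ua,f_ub]\rangle=0\tag{1.3}$$

holds, as does the generalized Legendre-Clebsch condition $R(t;a)\le0$. The quadratic form $R$ is recalled in (2.3). They also treated sets of class $C^2$ and Lipschitz controls. In that case the curvature of $\partial U$ enters the definition of singularity, and $R$ acquires a correction.

In general $R$ contains the derivative of the optimal control. At interior points it enters through

$$-\tfrac12\langle p(t),[f_ua,\,f_{uu}(a,\bar u'(t))]\rangle,$$

and the correction on the boundary is a bracket of the same kind. These are the brackets of (1.3), with one tangent replaced by a second order tangent. So we ask: *does the Goh condition hold for tangents to $U$ of second and higher order?* The question has content even for a scalar control, for which (1.3) is void.

Let $\gamma(t,w)\in U$ depend measurably on $t$ and smoothly on $w\in\mathbb R^r$, with $\gamma(t,0)=\bar u(t)$. For each $t$ define

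$$F_j(b)=\frac{d^j}{d\lambda^j}\Big|_{\lambda=0}f(t,\cdot,\gamma(t,\lambda b)),\qquad h_j(t;b)=\langle p(t),F_j(b)(\bar x(t))\rangle,\qquad \Gamma_j(t;a,b)=\langle p(t),[F_1(a),F_j(b)]\rangle .$$

Let $E_k$ be the set of times at which $h_1,\dots,h_k$ vanish identically in $b$. Thus $E_2$ is the singular set, and Goh's condition says that $\Gamma_1=0$ a.e. in $E_2$. Our main result, Theorem 4.1, is

$$\Gamma_j=0\ \text{ a.e. in } E_{\nu_j},\qquad \nu_j=\max\{2j,\,4j-6\}=2,\ 4,\ 6,\ 10,\ 14,\ 18,\dots\tag{1.4}$$

Proposition 4.2 shows that $\nu_j$ is optimal for every $j\ge2$. It also shows that $\langle p,[F_i,F_j]\rangle$ need not vanish when $2\le i<j$, even if the Hamiltonian does not depend on the control along the extremal.

For $j=2$ there is a quantitative statement. By Theorem 3.1, for a.e. $t\in E_2$,

$$R(t;a)+\tfrac12\Gamma_2(t;a,b)+\tfrac1{24}h_4(t;b)\le0\qquad\forall\,a,b\in\mathbb R^r.\tag{1.5}$$

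Here $R$ is shown to exist without any regularity of $\bar u(\cdot)$. The generalized Legendre-Clebsch condition is the case $b=0$. Inequality (1.5) can exclude an extremal that strictly maximizes the Hamiltonian and has a positive second variation.

The number $4j-6$ has the following explanation. If $\zeta'=w$, the bracket $\Gamma_j$ contributes a term $\int\zeta w^j$ to the cost. Comparing it with $\int\zeta^2$ and $\int w^{2j}$ suggests the threshold $2j$. However, any use of the $j$-th tangent also moves the state by $\int w^2$ along the second order tangent, and the cost may charge the square of this displacement. For $j\geq3$ the relevant comparison is therefore

$$\int|\zeta|\,|w|^j\le\sqrt2\,\Big(\int\zeta^2\Big)^{1/4}\Big(\int w^{4j-6}\Big)^{1/4}\int w^2,\qquad \zeta(0)=0.\tag{1.6}$$

Section 5 contains converse results for Lipschitz extremals that strictly maximize the Hamiltonian and satisfy the nondegeneracy assumption (H) stated there. The Goh condition and the strict form of (1.5) make short arcs optimal. Suppose instead that $w$ is scalar, $F_1$ and $F_2$ are independent, $R$ is uniformly negative, and the maximum of the Hamiltonian has constant finite order at least six. Then short arcs are optimal if and only if (1.4) holds.

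Conditions for singular extremals go back to Kelley [15] and Goh [13]. They were developed by Krener [16] for piecewise smooth controls and by Agrachev [1] for general nonlinear systems. For later work see [5] on partially affine systems and [4] on boundary values of the control in affine systems. Second order conditions involving other maximizers of the Hamiltonian were obtained by Warga [19], Lou [17] and Frankowska and Hoehener [11]. In our setting the maximizer may be unique. The higher order Goh conditions of [7, 8] concern iterated brackets in affine systems, and Dmitruk [10] uses third order terms in problems linear in the control. We are not aware of an earlier form of (1.5), or of the thresholds (1.4) for $j\ge2$.

Several of our tools are borrowed. The pull-back by the reference flow and the symplectic form of the second variation are taken from [3]. The monotone value function in Lemma 2.6 is a device of singular linear-quadratic theory [14, 18], related to the Jacobi curves of [2]. Variations supported near a density point of a measurable set come from [12]. Inequality (1.5) is an analogue of the fourth order test in finite dimensions [9], with a fast oscillation in the role of the null direction. Interpolation inequalities are used to compare brackets in small-time controllability; see Beauchard and Marbach [6]. When $w$ is regarded as a state, $\int\zeta^2$, $\int\zeta w^2$ and $\int w^4$ are among their coordinates.

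Section 2 prepares the variations. Inequality (1.5) is proved in Section 3 and (1.4) in Section 4. Short arcs are studied in Section 5 and endpoint constraints in Section 6.

## 2. Preliminaries

We write $B$ for the closed unit ball of $\mathbb R^r$, $|E|$ for the measure of $E$ and $\chi_E$ for its characteristic function. The letters $C,c$ denote positive constants that may change from line to line. We fix a trajectory/control pair $(\bar x,\bar u)$ with $\bar u$ bounded, and a solution $p$ of (1.2). For minimizers of (1.1) it is understood that $p(1)=-\nabla\varphi(\bar x(1))$.

**Definition 2.1.** The pair is a *weak local minimizer* if it is optimal among the pairs with $\|u-\bar u\|_\infty$ small. An arc $[t_1,t_2]$ is *optimal* if, for some $M$, the control $\bar u$ minimizes

$$\psi_M=-\langle p(t_2),x(t_2)-\bar x(t_2)\rangle+M\|x(t_2)-\bar x(t_2)\|^2$$

among all pairs on $[t_1,t_2]$ with $x(t_1)=\bar x(t_1)$. It is *weakly optimal* if this holds among the pairs with $\|u-\bar u\|_\infty$ small.

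Strong local minimizers with bounded control are weak local minimizers. Every arc of a weak local minimizer of (1.1) is weakly optimal, because $\varphi$ composed with the flow of $\bar u$ from $t_2$ to $1$ is $C^2$ with gradient $-p(t_2)$.

**Definition 2.2.** An *admissible family* is a map $\gamma:[0,1]\times B\to U$ that is measurable in $t$, is $C^\infty$ in $w$ with each derivative bounded, and satisfies $\gamma(t,0)=\bar u(t)$.

For example, let $\theta$ be a local parametrization of a smooth manifold contained in $U$. When $\bar u(t)=\theta(\bar w(t))$ with $\bar w(t)$ in a fixed compact set, put $\gamma(t,w)=\theta(\bar w(t)+cw)$ with $c$ small. At other times put $\gamma(t,w)=\bar u(t)$. Countably many such families cover all times at which $\bar u(t)$ lies in the manifold. This applies to $\operatorname{Int}U$, to the faces of a polytope and to a smooth boundary. In these three cases $h_2=0$ is the singularity condition of [12].

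Fix an admissible family. Let $\Psi_t(y)$ be the value at time $t$ of the solution of $x'=f(t,x,\bar u(t))$, $x(0)=x_0+y$. It is smooth in $y$ near $0$, and its derivatives are Lipschitz in $t$. To a vector field $V$ at time $t$ associate

$$\widetilde V(y)=(\partial_y\Psi_t(y))^{-1}V(\Psi_t(y)),\qquad \widehat V=\big(\widetilde V(0),\ \widetilde V_y(0)^*p(0)\big)\in\mathbb R^{2n}.$$

Let $\sigma((\xi_1,\eta_1),(\xi_2,\eta_2))=\langle\eta_2,\xi_1\rangle-\langle\eta_1,\xi_2\rangle$. Since $p(0)=\partial_y\Psi_t(0)^*p(t)$ and pull-backs preserve brackets,

$$\sigma(\widehat V,\widehat W)=\langle p(t),[V,W]\rangle.\tag{2.1}$$

For $V=f(t,\cdot,u)-f(t,\cdot,\bar u(t))$ set

$$\mathcal Z(t,u)=\widehat V,\qquad \mathcal D(t,u)=-\langle p(0),\widetilde V(0)\rangle=\mathcal H[t]-\mathcal H(t,\bar x(t),p(t),u).$$

Denote by $Z(t,w)$ and $D(t,w)$ their values at $u=\gamma(t,w)$. Their Taylor series at $w=0$ are $\sum_{j\ge1}Z_j(t;w)/j!$ and $-\sum_{j\ge1}h_j(t;w)/j!$, where $Z_j(t;b)=\widehat{F_j(b)}$. The Taylor remainders are uniform in $t$. We write $Z_1(t;a)=Z_1(t)a$. By (2.1),

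$$\Gamma_j(t;a,b)=\sigma(Z_1(t)a,Z_j(t;b)).$$

Define $R$ by the approximate limit

$$R(t;a)=\operatorname*{ap\,lim}_{s\to t}\frac{\sigma(Z_1(t)a,Z_1(s)a)}{2(t-s)},\tag{2.2}$$

whenever it exists. To compare with [12], let $V=F_1(a)$, $v_1(t)=V(\bar x(t))$ and $v_2(t)=V_x(\bar x(t))^*p(t)$. With $\mathcal X=\partial_y\Psi_t(0)$ and $\Sigma=\int_0^t\mathcal X^*\mathcal H_{xx}\mathcal X\,ds$, we have $Z_1a=(\mathcal X^{-1}v_1,\ \mathcal X^*v_2-\Sigma\mathcal X^{-1}v_1)$. If $v_1,v_2$ are Lipschitz, differentiation gives, almost everywhere,

$$R(t;a)=-\tfrac12\sigma(Z_1a,Z_1'a)=\tfrac12v_1^*\mathcal H_{xx}v_1-\tfrac12\langle v_2',v_1\rangle-\langle v_2,f_xv_1\rangle+\tfrac12\langle v_2,v_1'\rangle.\tag{2.3}$$

This is the form used in [12], including its correction on a curved boundary.

For an absolutely continuous curve $X:[t_1,t_2]\to\mathbb R^{2n}$ starting at $0$, put $\mathcal A(X)=-\frac12\int\sigma(X,X')\,dt$. Integration by parts gives, for two such curves,

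$$\mathcal A(Y+T)=\mathcal A(Y)-\int\sigma(Y,T')\,dt+O\big(\|T'\|_{L^1}^2+\|Y(t_2)\|^2\big).\tag{2.4}$$

**Lemma 2.3.** *Let $u(\cdot)$ take values in a fixed bounded set, and let $e=\|u-\bar u\|$ have a sufficiently small integral over $[t_1,t_2]$. Let $x$ be the corresponding trajectory with $x(t_1)=\bar x(t_1)$. Put $\Delta=x(t_2)-\bar x(t_2)$ and $X(t)=(\xi(t),\eta(t))=\int_{t_1}^t\mathcal Z(s,u(s))\,ds$. Then*

$$\|\Delta\|\le C\Big(\|\xi(t_2)\|+\int e\|X\|\Big),\qquad \|\xi(t_2)\|\le C\Big(\|\Delta\|+\int e\|X\|\Big),\tag{2.5}$$

$$-\langle p(t_2),\Delta\rangle=\int\mathcal D(t,u(t))\,dt+\mathcal A(X)+O\Big(\|X(t_2)\|^2+\int e\|X\|^2\Big).\tag{2.6}$$

*The quantity $\|\Delta\|^2$ is bounded by a remainder of the same form. The constants do not depend on $u,t_1,t_2$.*

*Proof.* Write $x(t)=\Psi_t(y(t))$. Then $y(t_1)=0$, and $y$ solves an equation whose right-hand side is $O(e)$ together with its first two derivatives in $y$. Hence

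$$y'=\xi'+O(e\|y\|),\qquad -\langle p(0),y'\rangle=\mathcal D(t,u)-\langle\eta',y\rangle+O(e\|y\|^2).$$

Gronwall's lemma gives $\|y-\xi\|_\infty\le C\int e\|X\|$. As $\|\Delta\|$ and $\|y(t_2)\|$ are comparable, (2.5) follows. By the Cauchy-Schwarz inequality, $\|y(t_2)\|^2$ and $\int e\|y\|^2$ are bounded by the remainder in (2.6). Modulo this remainder,

$$-\langle p(t_2),\Delta\rangle\equiv-\langle p(0),y(t_2)\rangle\equiv\int\mathcal D-\int\langle\eta',y\rangle,$$

and integration by parts gives $-\int\langle\eta',y\rangle\equiv\int\langle\eta,y'\rangle\equiv\int\langle\eta,\xi'\rangle\equiv\mathcal A(X)$. □

A *mixed variation* consists of finitely many measurable maps $w_i:[0,1]\to B$ and constant weights $\alpha_i\ge0$ with sum one. We associate with it

$$\omega=\max_i\|w_i\|_\infty,\qquad \bar D(t)=\sum_i\alpha_iD(t,w_i(t)),\qquad X(t)=\int_0^t\sum_i\alpha_iZ(s,w_i(s))\,ds.$$

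**Lemma 2.4.** *Let the arc $I$ be weakly optimal. There are $\rho,C_0>0$ such that every mixed variation with $\omega\le\rho$ that vanishes outside $I$ satisfies*

$$\int_0^1\bar D\,dt+\mathcal A(X)+C_0\|X(1)\|^2+C_0\,\omega\int_0^1\|X\|^2dt\ \ge\ 0.\tag{2.7}$$

*Proof.* For a single map $w$, apply Lemma 2.3 to $u=\gamma(t,w)$. In general, switch between the $w_i$ with period $1/k$, using $w_i$ during the fraction $\alpha_i$ of each period. As $k\to\infty$, the resulting functions $D$ and $Z$ converge weakly-* to $\bar D$ and $X'$. Their primitives converge uniformly, so (2.7) passes to the limit. □

**Remark 2.5.** Taking $w$ constant on $[t,t+\delta]$ and zero elsewhere in (2.7) shows that $D(t,\cdot)\ge0$ on $\rho B$ for a.e. $t\in I$. Hence $E_{2k}$ and $E_{2k+1}$ agree in $I$ up to a null set.

Lemma 2.6 and Theorems 3.1 and 4.1 use optimality only through (2.7). Their conclusions therefore hold a.e. in any interval $I$ for which (2.7) is valid: replace $\gamma(t,\cdot)$ by the constant $\bar u(t)$ outside $I$.

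**Lemma 2.6.** *Let $(\bar x,\bar u)$ be a weak local minimizer of (1.1). For a.e. $t\in E_2$ the following hold.*

*(i) $\Gamma_1(t;\cdot,\cdot)=0$, the limit (2.2) exists for every $a$, and $R(t;\cdot)$ is a negative semi-definite quadratic form.*

*(ii) Let $\phi_\delta$ be scalar Lipschitz functions vanishing outside $[t,t+\delta]$, with $|\phi_\delta'|\le C\chi_{E_2}/\delta$. Put $Y_\delta(s)=\int_0^s\phi_\delta'Z_1a$ and suppose that $Y_\delta(1)=0$. Then, as $\delta\to0$,*

$$\|Y_\delta-\phi_\delta Z_1(t)a\|_\infty\to0,\qquad \mathcal A(Y_\delta)=-R(t;a)\int\phi_\delta^2+o(\delta).$$

*Proof.* For bounded $v$ vanishing outside $E_2$, let $Y_v=\int_0^\cdot Z_1v$. Apply (2.7) to $w=\varepsilon v$, divide by $\varepsilon^2$ and let $\varepsilon\to0$. This gives

$$Q(v):=\int_0^1\mathcal B(Y_v,Y_v')\,ds\ge0,\qquad \mathcal B(Y,\tilde Y):=-\tfrac12\sigma(Y,\tilde Y)+2C_0\langle Y,\tilde Y\rangle .$$

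Let $\mathcal R_t$ be the space of endpoints $Y_v(1)$ for $v$ vanishing outside $E_2\cap[0,t]$. For $Y\in\mathcal R_t$, let $W_t(Y)$ be the infimum of $Q(v)$ over such $v$ with endpoint $Y$. It is the square of the quotient of the Hilbert seminorm $\sqrt Q$, hence a nonnegative quadratic form. We use the same letter for its symmetric bilinear form.

The spaces $\mathcal R_t$ increase with $t$, so they change at most $2n$ times. Work in an open interval where $\mathcal R_t=\mathcal R$. There $W_t$ is nonincreasing, hence differentiable a.e. Let $\mathcal L$ consist of the points of $E_2$ in this interval at which $W$ is differentiable and which are Lebesgue points of $\chi_{E_2}$ and $Z_1$. For $t\in\mathcal L$ we have $Z_1(t)a\in\mathcal R$, since this vector is a limit of averages of $\chi_{E_2}Z_1a$.

Extend any $v$ admissible for $W_t(Y)$ by the constant $a$ on $E_2\cap[t,t+\delta]$. We obtain

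$$W_{t+\delta}\big(Y+\delta Z_1(t)a+o(\delta)\big)\le W_t(Y)+\delta\,\mathcal B(Y,Z_1(t)a)+o(\delta).$$

Thus $W_t'(Y)+2W_t(Y,Z_1(t)a)\le\mathcal B(Y,Z_1(t)a)$. Since $a$ is arbitrary,

$$\mathcal B(Y,Z_1(t)a)=2W_t(Y,Z_1(t)a)\qquad\forall\,Y\in\mathcal R,\ t\in\mathcal L.\tag{2.8}$$

Writing (2.8) at two times $s,t\in\mathcal L$ and subtracting gives

$$\sigma(Z_1(t)a,Z_1(s)b)=2(W_t-W_s)(Z_1(t)a,Z_1(s)b).$$

For $s=t$ this is $\Gamma_1=0$. Letting $s\to t$ approximately gives $R(t;a)=W_t'(Z_1(t)a)\le0$. This proves (i).

The first claim in (ii) holds because $t$ is a Lebesgue point of $Z_1$. The curves $Y_\delta$ are closed, lie in $\mathcal R$ and have bounded length. By (2.8), $\mathcal A(Y_\delta)=2\int W_s(Y_\delta,Y_\delta')\,ds$. Substitute $W_s=W_t+(s-t)W_t'+o(\delta)$ and integrate by parts. The result is $-\int W_t'(Y_\delta(s))\,ds+o(\delta)$, which proves the second claim. □

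We need closed curves as in (ii) whose profile $\phi_\delta$ is mostly positive.

**Lemma 2.7.** *Let $t\in(0,1)$ be a density point of a measurable set $E$, and let $a\in\mathbb R^r$ and an integer $N>2n$ be given. For small $\delta$ there is a Lipschitz function $\phi_\delta$ vanishing outside $[t,t+\delta]$ such that $|\phi_\delta|\le1$, $|\phi_\delta'|\le4N\chi_E/\delta$, $\int\phi_\delta'Z_1a=0$, and*

$$\Big(1-\frac{2n}N\Big)^2\frac\delta{3N}+o(\delta)\le\int(\phi_\delta^+)^2\le\int\phi_\delta^2\le\frac\delta{3N}+o(\delta).$$

*Proof.* Divide $[t,t+\delta]$ into $N$ equal intervals. Let $E_i^-$ and $E_i^+$ be the parts of $E$ in the left and right halves of the $i$-th interval. Let $\vartheta_i$ be the primitive of $\chi_{E_i^-}/|E_i^-|-\chi_{E_i^+}/|E_i^+|$ vanishing at $t$. It takes values in $[0,1]$ and differs from a tent function by $o(1)$. So $\int\vartheta_i^2=\delta/(3N)+o(\delta)$.

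The vectors $z\in\mathbb R^N$ with $\sum z_i\int\vartheta_i'Z_1a=0$ form a subspace of dimension at least $N-2n$. The orthogonal projection $\Pi$ onto it has trace at least $N-2n$. Hence $\Pi_{kk}\ge1-2n/N$ for some $k$. Let $z$ be the $k$-th column of $\Pi$. Then $\|z\|\le1$ and $z_k\ge1-2n/N$, and we take $\phi_\delta=\sum z_i\vartheta_i$. □

## 3. Conditions on second order tangents

**Theorem 3.1.** *Let $(\bar x,\bar u)$ be a weak local minimizer of (1.1), with $\bar u$ bounded, and let $\gamma$ be an admissible family. For a.e. $t\in E_2$ we have $\Gamma_1(t;\cdot,\cdot)=0$, the form $R(t;\cdot)$ exists, and (1.5) holds. In particular,*

$$3\,\Gamma_2(t;a,b)^2\le2\,R(t;a)\,h_4(t;b)\qquad\forall\,a,b\in\mathbb R^r,\tag{3.1}$$

*and $\Gamma_2=0$ a.e. in $E_4$.*

*Proof.* Let $t\in E_2$ be as in Lemma 2.6, and also a Lebesgue point of $\chi_{E_2}$ and of the coefficients of $Z_2$ and $h_4$. Fix $a,b$ and $N>2n$. Take $\phi=\phi_\delta$ from Lemma 2.7 with $E=E_2$. Put $Y=Y_\delta$ and $\theta=\chi_{E_2}\phi^+$.

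Consider the mixed variation with equal weights and

$$w_\pm=\varepsilon^2\phi'a\pm\varepsilon\sqrt\theta\,b .$$

It vanishes outside $E_2$, and $h_1=h_2=h_3=0$ a.e. in $E_2$. For fixed $\delta$ we therefore have

$$\bar D(s)=-\tfrac1{24}\varepsilon^4\theta^2h_4(s;b)+O(\varepsilon^5),\qquad X'=\varepsilon^2(Y'+T')+O(\varepsilon^3),$$

where $T'=\frac12\theta Z_2(s;b)$ and $T(0)=0$. Divide (2.7) by $\varepsilon^4$ and let $\varepsilon\to0$. Since $Y(1)=0$ and $\|T'\|_{L^1}=O(\delta)$, formula (2.4) yields

$$-\mathcal A(Y)+\frac12\int\theta\,\sigma(Y,Z_2(s;b))\,ds+\frac1{24}\int\theta^2h_4(s;b)\,ds\le C\delta^2 .$$

By Lemma 2.6 (ii) and the choice of $t$,

$$R(t;a)\int\phi^2+\Big(\frac12\Gamma_2(t;a,b)+\frac1{24}h_4(t;b)\Big)\int(\phi^+)^2\le o(\delta).$$

Divide by $\delta/(3N)$, let $\delta\to0$ and then let $N\to\infty$. Lemma 2.7 gives (1.5). Replacing $a$ by $\lambda a$ gives a nonpositive polynomial of degree at most two in $\lambda$, and its discriminant yields (3.1). □

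**Example 3.2.** Let $U=[-1,1]$, $x_0=0$, $\varphi=x_2+x_1^2$ and

$$x_1'=u,\qquad x_2'=x_1^2-\kappa x_1u^2+u^4 .$$

Take $\bar u=0$ and $\gamma(t,w)=w$. Then $p=(0,-1)$, and $\bar u$ is the only maximizer of the Hamiltonian $-u^4$. For every $\kappa$, the quadratic part of the cost is $\int x_1^2+x_1(1)^2$.

With $a=b=1$ we have $R=-1$, $\Gamma_2=2\kappa$ and $h_4=-24$, so (3.1) reads $|\kappa|\le2$. For these values $\bar u$ is a global minimizer, because $x_2'\ge0$. Thus the constant in (3.1) is sharp, and (3.1) does not follow from the maximum principle and the second variation.

**Remark 3.3.** Let $f$ be affine in $u$, and let $\gamma$ parametrize a smooth boundary with unit normal $\mathbf n$ and second fundamental form $\mathrm{II}$. Identify $a,b$ with tangent vectors. Since $\Gamma_1=0$, we have $\Gamma_2(t;a,b)=\pm\mathrm{II}(b,b)\langle p,[f_ua,f_u\mathbf n]\rangle$. The two correction terms in [12, Theorem 5.7] add up to $\pm\frac12\mathrm{II}(a,\bar u')\langle p,[f_ua,f_u\mathbf n]\rangle$. At almost every singular time, either $\mathcal H_u[t]\ne0$ and $\mathrm{II}=0$, or $\mathcal H_u[t]=0$ and $h_4=0$. By (3.1), the correction vanishes almost everywhere for such systems.

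## 4. Conditions on tangents of higher order

**Theorem 4.1.** *Let $(\bar x,\bar u)$ be a weak local minimizer of (1.1), with $\bar u$ bounded, and let $\gamma$ be an admissible family. Let $j\ge1$ and $\nu_j=\max\{2j,4j-6\}$. Then, for a.e. $t\in E_{\nu_j}$,*

$$\langle p(t),[F_1(a),F_j(b)]\rangle=0\qquad\forall\,a,b\in\mathbb R^r .$$

*Proof.* The cases $j=1,2$ are contained in Theorem 3.1. Let $j\ge3$ and $E=E_{4j-6}$. Then

$$|D(s,w)|\le C\|w\|^{4j-5}\qquad\forall\,s\in E.\tag{4.1}$$

Let $t\in E$ be as in Lemma 2.6, and also a density point of $E$ and a Lebesgue point of the coefficients of $Z_j$. Fix $a$ and take $\phi=\phi_\delta$ from Lemma 2.7 with $N=4n$. The closed curve $Y=Y_\delta$ satisfies $\|Y\|_\infty\le C$ and $|\mathcal A(Y)|\le C\delta$. Put $E^\delta=E\cap[t,t+\delta]$ and

$$m_i=\frac1\delta\int_{E^\delta}\max_{b\in B}|\sigma(Y(s),Z_i(s;b))|\,ds .$$

Since $\int|\phi|\ge\int(\phi^+)^2$, Lemmas 2.6 and 2.7 give

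$$\liminf_{\delta\to0}m_j\ge\frac1{48n}\max_{b\in B}|\Gamma_j(t;a,b)| .$$

It suffices to prove that $m_j\to0$.

*The variation.* Fix $\Lambda\ge1$ and $L\ge\sqrt{2\Lambda}$, and set

$$\varepsilon=\sqrt\delta,\qquad\beta=(L\varepsilon)^{1/(j-2)},\qquad\alpha=\Lambda\varepsilon^2/\beta^2 .$$

Below, $\delta$ is small depending on $\Lambda$ and $L$, while the constants $C$ are independent of $\Lambda,L,\delta$. We have $L\varepsilon\le\beta\le1$, so $\alpha\le1/2$. Also

$$\alpha\beta^2=\Lambda\varepsilon^2,\qquad\alpha\beta^j=\Lambda L\varepsilon^3,\qquad\alpha\beta^{4j-6}=\Lambda L^4\varepsilon^6 .\tag{4.2}$$

For $b\in B$, a measurable set $A\subset E^\delta$ and $\varsigma=\pm1$, consider the four maps

$$2\varsigma\varepsilon^3\phi'a,\qquad\beta\chi_Ab,\qquad-\tfrac12\beta\chi_Ab,\qquad0,$$

with respective weights $\frac12$, $\frac\alpha3$, $\frac{2\alpha}3$, $\frac12-\alpha$. The first map has size $O(\varepsilon)$. The next two have weighted sum zero, so they contribute no linear term to $X'$. All estimates below are uniform in $b,A,\varsigma$.

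*Estimates.* By (4.1) and (4.2),

$$\int|\bar D|\le C\delta\big(\varepsilon^7+\Lambda L^4\varepsilon^6\beta\big)=o(\varepsilon^8).$$

Taylor's formula gives $X=\varsigma\varepsilon^3Y+T$, where $T'$ vanishes outside $E^\delta$ and, on $E^\delta$,

$$T'=Z_2(s;\varepsilon^3\phi'a)+\alpha\chi_A\sum_{i=2}^j\kappa_i\beta^iZ_i(s;b)+O(\varepsilon^3),\qquad\kappa_i=\frac{1+2(-1/2)^i}{3\,i!}>0 .$$

Here we used $\alpha\beta^{j+1}\le\varepsilon^3$ for small $\delta$. Consequently

$$\|T'\|_{L^1}\le C\Lambda\varepsilon^4,\qquad|\mathcal A(\varepsilon^3Y)|\le C\varepsilon^8,\qquad\|X(1)\|^2+\int_0^1\|X\|^2\le C\Lambda^2\varepsilon^8 .$$

Now (2.7) and (2.4) imply $\varsigma\varepsilon^3\int\sigma(Y,T')\le C\Lambda^2\varepsilon^8$. Introduce the polynomials

$$\pi_s(b)=\sum_{i=2}^j\kappa_i\beta^i\,\sigma(Y(s),Z_i(s;b)).$$

Dividing the last inequality by $\varepsilon^3\delta$, we find

$$\frac\alpha\delta\int_A\varsigma\,\pi_s(b)\,ds\le C\big(\varepsilon^2m_2+\Lambda^2\varepsilon^3\big).$$

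*Extraction of the $j$-th coefficient.* Choose $A=\{s\in E^\delta:\varsigma\pi_s(b)>0\}$ and add the inequalities for the two signs. This bounds $\frac\alpha\delta\int_{E^\delta}|\pi_s(b)|\,ds$. Now integrate over $b\in B$. For polynomials of degree at most $j$, the norm of $L^1(B)$ controls the maximum on $B$ of each homogeneous component. By (4.2), we obtain

$$\Lambda\varepsilon^2m_2+\Lambda L\varepsilon^3m_j\le C_1\big(\varepsilon^2m_2+\Lambda^2\varepsilon^3\big),$$

with $C_1\ge1$ independent of $\Lambda,L,\delta$. Take $\Lambda=C_1$. The terms containing $m_2$ cancel, and $\limsup_{\delta\to0}m_j\le C_1^2/L$. Since $L$ is arbitrarily large, $m_j\to0$. □

**Proposition 4.2.** *There are polynomial problems (1.1) with $U=[-1,1]$, for which $\bar u=0$ is a global minimizer and the family $\gamma(t,w)=w$ has either of the following properties.*

*(i) For a prescribed $j\ge2$, $E_{\nu_j-1}=[0,1]$ and $\Gamma_j(t;1,1)\ne0$ for all $t$.*

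*(ii) For prescribed $2\le i<j$, $D\equiv0$ and $\langle p(t),[F_i(1),F_j(1)]\rangle\ne0$ for all $t$.*

*Proof.* For (i) with $j=2$, use Example 3.2 with $\kappa=2$. In the other cases take $x_0=0\in\mathbb R^3$ and $\varphi=x_3+x_2^2$. The costate will be $p=(0,0,-1)$.

For (i) with $j\ge3$, let

$$x_1'=u,\qquad x_2'=u^2,\qquad x_3'=x_1^2+u^{4j-6}-x_1u^j .$$

Then $D=w^{4j-6}$ and $\Gamma_j(t;1,1)=j!$. Put $A=\int x_1^2$, $S=\int u^2$ and $G=\int u^{4j-6}$. We have $\|x_1\|_\infty^2\le2\sqrt{AS}$, and Hölder's inequality gives $\int|u|^j\le S^{3/4}G^{1/4}$. This proves (1.6). The inequality of arithmetic and geometric means, applied to $A,G,S^2/2,S^2/2$, then gives

$$\Big|\int x_1u^j\Big|\le\sqrt2\,(AG)^{1/4}S\le\tfrac12(A+G+S^2).$$

Hence $\varphi(x(1))\ge\frac12(A+G+S^2)\ge0$.

For (ii), let $x_1'=u^i$, $x_2'=u^2$ and $x_3'=x_1u^j$. Then $|x_3(1)|\le x_2(1)^2$, so $\bar u=0$ is optimal. Moreover $D\equiv0$ and $\langle p,[F_i(1),F_j(1)]\rangle=-i!\,j!$. □

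## 5. Optimality of short singular arcs

In this section $I\subset E_2$ is a compact interval on which $\gamma$ and each of its derivatives in $w$ are Lipschitz in $t$, uniformly in $w$. Then $R$ is bounded and given by (2.3). Define $g(t,w)\in\mathbb R^r$ by

$$\langle g(t,w),a\rangle=\sigma(Z_1(t)a,Z(t,w))=\big\langle p(t),[F_1(a),\,f(t,\cdot,\gamma(t,w))-f(t,\cdot,\bar u(t))]\big\rangle .$$

The Taylor series of this expression is $\sum_j\Gamma_j(t;a,w)/j!$. The maps $g,D,Z$ and their derivatives in $w$ are Lipschitz in $t\in I$. We start with a form of the Goh transformation.

**Lemma 5.1.** *Suppose that $\Gamma_1=0$ on $[t_1,t_2]\subset I$. For measurable $w:[t_1,t_2]\to B$, put $\zeta=\int_{t_1}^\cdot w$, $X=\int_{t_1}^\cdot Z(s,w)\,ds$ and $\Theta=\int(\|\zeta\|+\|w\|^2)$. Then $\|X-Z_1\zeta\|_\infty\le C\Theta$ and*

$$\mathcal A(X)=-\int\big(R(t;\zeta)+\langle g(t,w),\zeta\rangle\big)\,dt+O\big(\Theta^2+\|\zeta(t_2)\|^2\big).$$

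*Proof.* Write $X=Y+T$ with $Y=Z_1\zeta$. Then

$$T'=Z(t,w)-Z_1w-Z_1'\zeta,\tag{5.1}$$

so $\|T'\|_{L^1}\le C\Theta$. Since $\sigma(Z_1\zeta,Z_1w)=0$, formula (2.3) gives $\mathcal A(Y)=\int R(t;\zeta)$ and $\sigma(Y,T')=\langle g(t,w),\zeta\rangle+2R(t;\zeta)$. Apply (2.4). □

When the fourth derivative of the Hamiltonian vanishes, all the conditions (1.4) follow from one inequality.

**Theorem 5.2.** *Suppose that the arc $I$ is weakly optimal and that $I\subset E_4$. For every compact set $I'\subset\operatorname{Int}I$ there are $C,\rho>0$ such that, for all $t\in I'$,*

$$\|g(t,w)\|^4\le C\|w\|^6D(t,w)\qquad\forall\,w\in\rho B.\tag{5.2}$$

*Proof.* By Theorem 3.1, Remark 2.5 and continuity, $\Gamma_1=\Gamma_2=0$ and $h_5=0$ on $I$, and $D\ge0$ for small $w$. Thus $g(\cdot,w)$ and its Lipschitz constant are $O(\|w\|^3)$. Likewise, $D(\cdot,w)$ and its Lipschitz constant are $O(\|w\|^6)$.

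Fix $t\in I'$ and a small $w_0$ with $g_0:=g(t,w_0)\ne0$. Set

$$\beta=\|w_0\|,\qquad a=\frac{g_0}{\|g_0\|},\qquad\varepsilon=\frac{\kappa\|g_0\|}{\beta^2},\qquad\tau=\frac{\varepsilon^4}{\beta^2},$$

where $\kappa$ is a small constant, so that $\varepsilon\le\beta/4$. Define

$$w(s)=\begin{cases}\varepsilon a,&t-\varepsilon^2\le s<t,\\ w_0,&t\le s<t+\tau,\\-\varepsilon a-\tau\varepsilon^{-2}w_0,&t+\tau\le s<t+\tau+\varepsilon^2,\end{cases}$$

and $w=0$ elsewhere. Since $\tau\le\varepsilon^2$ and $\tau\beta\le\varepsilon^3/4$, we have $\|\zeta\|\le2\varepsilon^3$ and $\Theta\le C\varepsilon^4$. Moreover $\zeta$ returns to zero, and $\|w\|\le2\varepsilon$ on the two outer intervals.

Insert Lemma 5.1 into (2.7). The outer intervals, the term containing $R$ and all remainders contribute $O(\varepsilon^8)$. Hence

$$\int_t^{t+\tau}\big(D(s,w_0)-\langle g(s,w_0),\zeta(s)\rangle\big)\,ds\ge-C\varepsilon^8 .$$

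Replacing $s$ by $t$ in $D$ and $g$ changes the left side by at most $C\tau^2(\beta^6+\beta^3\varepsilon^3)\le C\varepsilon^8$. On this interval $\langle g_0,\zeta\rangle\ge\frac34\|g_0\|\varepsilon^3$. Therefore

$$\tau D(t,w_0)\ge\Big(\frac3{4\kappa}-C\Big)\varepsilon^8,$$

with $C$ independent of $\kappa,t,w_0$. For $\kappa$ small enough, this gives $D(t,w_0)\ge\beta^2\varepsilon^4=\kappa^4\|g_0\|^4/\beta^6$. □

For the converse, the family has to describe all the relevant controls. We assume the following.

**(H)** The set $U$ is compact. For every $t\in I$, $\bar u(t)$ is the only maximizer of $\mathcal H(t,\bar x(t),p(t),\cdot)$ on $U$, and $a\mapsto F_1(a)(\bar x(t))$ is injective. In addition, one of the following holds throughout $I$:

- $\bar u(t)\in\operatorname{Int}U$ and $\gamma(t,w)=\bar u(t)+cw$, with $r=m$;
- $U$ is a smooth domain, $\gamma$ takes values in $\partial U$, $r=m-1$ and $\mathcal H_u[t]\ne0$.

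**Theorem 5.3.** *Assume (H), $\Gamma_1=0$ on $I$, and one of the following conditions, for some $c>0$.*

*(a) For a.e. $t\in I$, the left side of (1.5) is at most $-c(\|a\|^2+\|b\|^4)$ for all $a,b$.*

*(b) For a.e. $t\in I$, $R(t;a)\le-c\|a\|^2$ for all $a$. Inequality (5.2) holds on $I$. For each $t\in I$ there is $\ell\in\mathbb R^n$ such that, at $\bar x(t)$, $\langle\ell,F_1(b)\rangle=0$ and $\langle\ell,F_2(b)\rangle>0$ for all $b\ne0$.*

*Then every sufficiently short arc in $I$ is optimal, and $\bar u$ is the unique minimizer of $\psi_M$ for large $M$.*

*Proof.* For each small $\rho$ there is $c_\rho>0$ such that every control $u$ on $I$ admits a measurable $w$ with $\|w\|\le\rho$ and

$$\mathcal D(t,u(t))\ge D(t,w(t))+c_\rho\|u(t)-\gamma(t,w(t))\|.\tag{5.3}$$

Indeed, if $u(t)$ is close to $\bar u(t)$, let $\gamma(t,w(t))$ be $u(t)$ in the interior case and its projection onto $\partial U$ in the boundary case. In the latter case, (5.3) holds because the outward normal derivative of $\mathcal H$ is positive. At all other times take $w=0$, and use compactness and uniqueness of the maximizer.

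Consider an arc $[t_1,t_2]$ of length $\delta$. The constants $C$ below do not depend on $\rho,\delta,u$. With the notation of Lemma 5.1, put

$$A=\int\|\zeta\|^2,\qquad S=\int\|w\|^2,\qquad\lambda=\int\|u-\gamma(t,w)\|,\qquad d=\|x(t_2)-\bar x(t_2)\| .$$

Then $\lambda\le C\delta$ and $\Theta\le\sqrt{\delta A}+S$.

Let $X^u$ be the curve of Lemma 2.3, which applies to every control when $\delta$ is small. The curves $X^u$ and $X$ have length $O(\delta)$, and their difference has length $O(\lambda)$. Thus $\mathcal A(X^u)=\mathcal A(X)+O(\delta\lambda)$ and $\|X^u\|\le C\min\{\delta,\|\zeta\|+\Theta+\lambda\}$. Since $e\le C\rho+\|u-\gamma(t,w)\|$,

$$\int e\|X^u\|\le C\big(\sqrt{\delta A}+\delta S+\lambda\big),\qquad\int e\|X^u\|^2\le C\big(\rho A+\Theta^2+\delta\lambda\big).$$

By (5.1), $T'=\frac12Z_2(t_2;w)+O\big((\delta+\rho)\|w\|^2+\|\zeta\|\big)$. Take the first $n$ components of $X(t_2)=Z_1(t_2)\zeta(t_2)+T(t_2)$ and use (2.5). With the fields evaluated at $(t_2,\bar x(t_2))$, we get

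$$\Big\|F_1(\zeta(t_2))+\frac12\int F_2(w(t))\,dt\Big\|\le C\big(d+\lambda+\sqrt{\delta A}+(\delta+\rho)S\big).\tag{5.4}$$

By injectivity, $\|\zeta(t_2)\|\le C(d+\lambda+\sqrt{\delta A}+S)$. Now (2.6), (5.3) and Lemma 5.1 give

$$\begin{aligned}\psi_M\ge{}&\int\big(D(t,w)-R(t;\zeta)-\langle g(t,w),\zeta\rangle\big)\,dt\\&-C(\rho+\delta)A-CS^2+(c_\rho-C\delta)\lambda+(M-C)d^2 .\end{aligned}\tag{5.5}$$

In case (a), the maximum condition gives $h_3=0$. By Taylor's formula, the integrand is at least $\frac c2(\|\zeta\|^2+\|w\|^4)$ for small $\rho$. Also $S^2\le\delta\int\|w\|^4$.

In case (b), use (5.2), Hölder's inequality and $\|\zeta\|_\infty^2\le2\sqrt{AS}$ to obtain

$$\int|\langle g,\zeta\rangle|\le CA^{1/4}\Big(\int D\Big)^{1/4}S\le\frac c2A+\int D+CS^2 .$$

The integral in (5.5) is therefore at least $\frac c2A-CS^2$. Since $F_1$ has constant rank and $I$ is compact, we can choose $\|\ell\|\le1$ with $\langle\ell,F_2(b)\rangle$ uniformly positive definite. Pairing the vector in (5.4) with $\ell$ gives $S^2\le C(d^2+\delta\lambda+\delta A)$ when $\rho+\delta$ is small.

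In both cases choose $\rho$ small, then $\delta$ small, then $M$ large. We obtain $\psi_M\ge\frac c4A+\frac12c_\rho\lambda$. The right side vanishes only when $u=\bar u$ a.e. □

**Corollary 5.4.** *Assume (H) with $r=1$. Suppose that $F_1(1)$ and $F_2(1)$ are linearly independent along $I$, and that $R(t;1)\le-c<0$ a.e. Suppose also that $D(t,\cdot)$ has a zero of the same order $2q\ge6$ at $w=0$ for all $t\in I$. Then all sufficiently short arcs in $I$ are optimal if and only if*

$$\Gamma_j=0\ \text{ on } I\quad\text{for every } j<\frac{q+3}2 .$$

*Proof.* The stated indices are exactly those with $\nu_j<2q$. Necessity follows from Theorem 4.1, Remark 2.5 and continuity. Conversely, if these brackets vanish, then $|g(t,w)|^4\le C|w|^{2q+6}\le C|w|^6D(t,w)$ for small $w$. Theorem 5.3 (b) applies. □

For $r>1$, Theorems 3.1 and 5.2 match the two cases of Theorem 5.3 when $h_4$ is definite and when it is zero, respectively. We do not obtain a characterization when $h_4$ is nonzero and only semi-definite.

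## 6. Problems with endpoint constraints

We add to (1.1) the constraint $x(1)\in K$. Assume that there is a $C^2$ map $\Phi:\mathbb R^n\to\mathbb R^l$ with $\Phi(\bar x(1))=0$, whose zero set near $\bar x(1)$ is contained in $K$.

**Theorem 6.1.** *Let $(\bar x,\bar u)$ be a weak local minimizer of the constrained problem, with $\bar u$ bounded. Suppose that, for some admissible family $\tilde\gamma$, the map*

$$L^\infty\ni v\mapsto\Phi'(\bar x(1))y(1),\qquad y'=f_x[t]y+f_u[t]\tilde\gamma_w(t,0)v,\quad y(0)=0,\tag{6.1}$$

*is onto $\mathbb R^l$. Then there is a unique $\mu\in\mathbb R^l$ for which the solution of (1.2) with*

$$-p(1)=\nabla\varphi(\bar x(1))+\Phi'(\bar x(1))^*\mu$$

*satisfies $\mathcal H_u[t]\tilde\gamma_w(t,0)=0$ a.e. With this costate, the conclusions of Theorems 3.1 and 4.1 hold for every admissible family $\gamma$.*

*Proof.* Existence and uniqueness of $\mu$ follow from the Lagrange multiplier rule, applied to the controls $\tilde\gamma(t,v(t))$.

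Choose $v_1,\dots,v_l$ whose images under (6.1) form a basis. If $I$ is a sufficiently short interval, they keep this property after being set to zero on $I$. Let $w$ vanish outside $I$, with $\omega=\|w\|_\infty$ small, and put $X=\int_0^\cdot Z(s,w)\,ds$. For $z\in\mathbb R^l$, let $u^z$ equal $\gamma(t,w)$ on $I$ and $\tilde\gamma(t,\sum z_iv_i)$ outside $I$. Denote its trajectory by $x^z$.

The implicit function theorem provides $z$ with $\Phi(x^z(1))=0$ and $\|z\|\le C\|x^0(1)-\bar x(1)\|$. By Lemma 2.3,

$$\|z\|^2\le C\Big(\|X(1)\|^2+\omega\int_0^1\|X\|^2\Big).\tag{6.2}$$

The control $u^z$ is feasible, so it does not decrease $\varphi+\langle\mu,\Phi\rangle$. Apply Lemma 2.3 to it. Its curve is $X+T$, where $T'=O(\|z\|)$ vanishes on $I$. Outside $I$ we have $\mathcal D(t,u^z)=O(\|z\|^2)$, and $X$ equals $0$ or $X(1)$. By (2.4),

$$\mathcal A(X+T)=\mathcal A(X)+O\big(\|z\|^2+\|X(1)\|^2\big).$$

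Together with (2.6) and (6.2), this proves (2.7) for $w$. The inequality extends to mixed variations as in Lemma 2.4. Cover $[0,1]$ by short intervals and use Remark 2.5. □

Suppose that $K$ is a domain of class $C^2$, $\bar x(1)\in\partial K$, and $U$ is a polytope or a smooth domain. Take for $\Phi$ the oriented distance to $K$. Then the hypothesis of Theorem 6.1 holds whenever the subspaces $\mathcal T_t$ of [12, Section 6] differ from $P_{\bar u(t)}$ on a set of positive measure. The calmness assumption used in [12] cannot replace this hypothesis.

**Example 6.2.** Let $U=[-1,1]^2$, $x_0=0$, $K=\{x_2\le0\}$, $\varphi=x_3$ and

$$x_1'=u_1,\qquad x_2'=u_1^2-u_2^4,\qquad x_3'=u_2^6-x_1u_1^2 .$$

Put $S=\int u_1^2\le1$ and $G=\int u_2^4$. Then $|x_1|\le\sqrt S$ and $\int u_2^6\ge G^{3/2}$. Hence

$$\varphi(x(1))\ge G^{3/2}-S^{3/2}\ge-\tfrac32(S-G)^+=-\tfrac32\operatorname{dist}(x(1),K).$$

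So $\bar u=0$ is a global minimizer and the problem is calm.

Any costate of the maximum principle has the form $(0,-\mu,-\lambda)$ with $\mu,\lambda\ge0$. The Hamiltonian is then $-\mu u_1^2+\mu u_2^4-\lambda u_2^6$, and maximality at $0$ forces $\mu=0$. Thus $p=(0,0,-1)$ is the only costate, up to a positive factor. For $\gamma(t,w)=(w,0)$ we have $D\equiv0$, but $\Gamma_2(t;1,1)=2$. The conclusions of Theorems 3.1 and 4.1 both fail.
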